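\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{center}
\textbf{\Large Generalized eigenvalues of the modified theta model:\\ an elementary proof of a corrected stability theorem}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\textbf{Abstract}
\end{center}
A population of inhibitory neurons can leave its de-synchronized state and produce a gamma oscillation. For the modified theta model, Kotani, Akao and Chiba stated a theorem on the generalized eigenvalues of this state at weak, intermediate and strong coupling. We prove a corrected form of it, mainly from the sign of the imaginary part of the eigen-equation. The density $G(I)$ of the currents is assumed to be even and unimodal about its center, meromorphic without real poles, and to have a finite moment of order $1/2$. The weak coupling statement holds unchanged. If $G$ is narrow, the mean current is above threshold and the synapse is slow enough, a pair of generalized eigenvalues crosses the imaginary axis from left to right. The first such crossing is transversal for almost every decay time and mean current, but not always. The strong coupling statement, that stability returns, is false for every Gaussian $G$. We prove it when $G'/G=o(|I|^{-2/3})$ in a sector around the positive axis, which includes all rational $G$, and disprove it when $I^{2/3}G'/G\to-\infty$.

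\section{Introduction}
Mutual inhibition is one of the basic mechanisms behind gamma oscillations in the brain. The modified theta model \cite{Kotani,Akao} describes it by quadratic integrate and fire neurons with a synaptic conductance. Each neuron receives a constant current $I$ drawn from a density $G(I)$, and a parameter $\mu$ measures the density of connections.

The linearization $T$ around the de-synchronized state has continuous spectrum on the imaginary axis. Kotani, Akao and Chiba \cite{KAC} therefore studied its generalized eigenvalues \cite{Chiba}, which are the roots of the analytically continued eigen-equation. Their main result \cite[Theorem 6.3]{KAC} makes three assertions.
\begin{itemize}
\item[(i)] At $\mu=0$, the generalized eigenvalues are given by the synaptic decay rate and by the poles of $G$.
\item[(ii)] If $G$ has small variance and two inequalities on the parameters hold, generalized eigenvalues pass transversally into the right half plane as $\mu$ grows.
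\item[(iii)] For large $\mu$, no root satisfies $\re\lambda\ge-1/\tau$, where $\tau$ is the decay time.
\end{itemize}

This theorem cannot be proved as it stands. For every Gaussian $G$, which satisfies all its hypotheses, we show that $T$ has unstable eigenvalues for all large $\mu$. Moreover, the crossing at which eigenvalues first appear need not be transversal. We prove (i) and the crossing in (ii) under the original hypotheses, the transversality for almost all parameters, and (iii) under a condition on the tail of $G$. That condition covers the Lorentzian, which is the case simulated in \cite{KAC}.

The proof rests on one observation. After division by a linear factor, the imaginary part of the eigen-equation is an integral of an explicit real function $\varphi$ against a kernel of fixed sign. The inequality $\varphi>0$ then excludes unstable eigenvalues for both small and large $\mu$, and the equation $\varphi=0$ locates the possible crossings.

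Separating the real and imaginary parts of a dispersion relation goes back to Penrose \cite{Penrose}; see \cite{Dietert,FGG} for the Kuramoto model. We use the M\"obius variable of Montbri\'o, Paz\'o and Roxin \cite{MPR}. Two devices come from \cite{KAC} and are proved again here: clearing a pole in (i), and the cubic equation of identical neurons in (ii). For current-based synapses, Pyragas and Pyragas \cite{PP} found numerically that lighter tails enlarge the region of oscillation, and other comparisons of distributions are made in \cite{PM}. We know of no earlier counterexample to (iii), and of no other proof of the theorem.

Sec.2 gives the model and its steady state, and Sec.3 the eigen-equation. Sec.4 studies its imaginary part, and Sec.5 proves the main theorem. The counterexamples in Sec.6 and Sec.7 explain the two restrictions and are not used in that proof.

\section{The modified theta model and its steady state}
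On the Ott-Antonsen manifold \cite{OA}, the continuous limit of the model is \cite{Akao,KAC}
\begin{equation}
\dot z=i(fz^2+hz+\overline f),\qquad
\dot g=-\frac g\tau+\frac{\mu g_L}{2\pi}\int_\R\re\frac{1-z}{1+z}\,G(I)\,dI,
\label{model}
\end{equation}
where $h=c_1I+c_2g$ and $f=(h-g_L+ig)/2$. Here $z(t,I)$ is the order parameter of the neurons with current $I$, and $g(t)$ is the synaptic conductance. The constants $\tau,g_L,c_1$ are positive and $c_2$ is negative. We always assume the following.

\medskip\noindent
\textbf{(A)} $G$ is a probability density, even about $\eta$, with $G'(I)<0$ for $I>\eta$. It is meromorphic on $\C$ without real poles, and $\int|I|^{1/2}G(I)dI<\infty$.
\medskip

These are the hypotheses of \cite{KAC}. The moment condition is implicit there, since without it the steady firing rate is infinite. Put
\[
J=2g_Lc_1I-g_L^2,\qquad a=-c_2g_L>0,\qquad b=g+a,\qquad s=b^2-a^2 .
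\]
Let $\rho$ be the density of $J$, and $m=2g_Lc_1\eta-g_L^2$ its center. Then $\rho>0$ on $\R$. Since $\rho$ is integrable and eventually decreasing, $J\rho(J)\to0$ as $J\to+\infty$.

We have $2(fz^2+hz+\overline f)=h(1+z)^2-g_L(1+z^2)+ig(z^2-1)$. Hence, in the variable $w=g_L(1-z)/(1+z)$, Eq.(\ref{model}) becomes
\begin{equation}
\dot w=\frac i2\bigl((w+ig)^2-J+s\bigr),\qquad
\dot g=-\frac g\tau+\frac\mu{2\pi}\int_\R\re w\;\rho(J)\,dJ .
\label{w}
\end{equation}
The de-synchronized state is $w=\omega-ig$. Here $\omega=\sqrt{J-s}$ for firing neurons ($J>s$), and $\omega=i\sqrt{s-J}$ for neurons at their stable rest point. The second equation of (\ref{w}) requires
\begin{equation}
\mu=\frac{2\pi g}{\tau N(s)},\qquad N(s)=\int_s^\infty\sqrt{J-s}\,\rho(J)\,dJ .
\label{mu}
\end{equation}
The function $N$ is positive and decreases to $0$. Thus $g\mapsto\mu$ is a bijection of $[0,\infty)$ with positive derivative, and we use $g$ as the bifurcation parameter.

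\section{The eigen-equation}
Let $T$ be the linearization of (\ref{model}) at this state, with the perturbations of $z$ and $\overline z$ in $L^2(\R,G\,dI)$. By (\ref{w}), the perturbations $u,u^*,v$ of $w,\overline w,g$ satisfy
\begin{gather*}
\dot u=i\omega u+(ib-\omega)v,\qquad \dot u^*=-i\overline\omega u^*-(ib+\overline\omega)v,\\
\dot v=-\frac v\tau+\frac\mu{4\pi}\int_\R(u+u^*)\rho\,dJ .
\end{gather*}
An eigenvector with $\re\lambda>0$ must have $v\ne0$, say $v=1$. Then $u=(ib-\omega)/(\lambda-i\omega)$ and $u^*=-(ib+\overline\omega)/(\lambda+i\overline\omega)$. These are bounded in $J$, and so are the corresponding perturbations of $z$ and $\overline z$. Their sum is $0$ for $J\le s$, and $-2\omega(\lambda+b)/(\lambda^2+\omega^2)$ for $J>s$. Therefore the eigenvalues on the right half plane are exactly the roots of
\begin{equation}
D(\lambda,g):=\lambda+\frac1\tau+\frac{\mu}{2\pi}(\lambda+b)M(\lambda),\qquad
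M(\lambda):=\int_\R\frac{\omega^2\rho(s+\omega^2)}{\lambda^2+\omega^2}\,d\omega .
\label{D}
\end{equation}
By (\ref{mu}), we can also write
\begin{equation}
\tau D=1+\tau\lambda+g(\lambda+b)M(\lambda)/N(s).
\label{D2}
\end{equation}

Since $\int_\R(\lambda^2+\omega^2)^{-1}d\omega=\pi/\lambda$ for $\re\lambda>0$, we have
\begin{equation}
M(\lambda)=\int_\R\frac{\omega^2\rho(s+\omega^2)+\lambda^2\rho(s-\lambda^2)}{\lambda^2+\omega^2}\,d\omega-\pi\lambda\rho(s-\lambda^2).
\label{cont}
\end{equation}
The singularities of the integrand at $\omega=\pm i\lambda$ are removable, so (\ref{cont}) continues $M$ meromorphically to $\C$. The integral is even in $\lambda$, which gives
\begin{equation}
M(\lambda)=M(-\lambda)-2\pi\lambda\rho(s-\lambda^2).
\label{refl}
\end{equation}
The function $M$ is analytic in $(\lambda,s)$ unless $\re\lambda<0$ and $s-\lambda^2$ is a pole of $\rho$. Indeed, this is clear for a bounded range of $\omega$, and on the remaining range the substitution $J=s+\omega^2$ removes $s$ from $\rho(s+\omega^2)$. For the same reason $N(s)=\int_\R\omega^2\rho(s+\omega^2)d\omega$ is analytic.

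With the notation $\widetilde G(\omega)=2g_Lc_1\rho(s+\omega^2)$ of \cite{KAC}, the equation $D=0$ is Eq.(6.2) of that paper. As there, its roots with $\re\lambda\le0$ are called \emph{generalized eigenvalues}. Below, a \emph{root} is any zero of $D$, and an \emph{eigenvalue} is a root with $\re\lambda>0$. The roots are symmetric about the real axis.

\section{Stability analysis 1 (the imaginary part)}
Define
\[
\Delta(\lambda,g)=\frac{D(\lambda,g)}{\lambda+b}=1-\frac{b-1/\tau}{\lambda+b}+\frac\mu{2\pi}M(\lambda),\qquad
\varphi(J)=b-\frac1\tau-\frac\mu2(J+a^2)\rho(J).
\]

\begin{lemma}\label{sign}
Suppose $\mu>0$ and $b>1/\tau$. Then $\Delta>0$ for real $\lambda\ge-1/\tau$, and
\begin{align}
\im\Delta(\lambda,g)&=\frac{\im(\lambda^2)}{\pi}\int_\R\frac{\omega^2\varphi(s+\omega^2)}{(b^2+\omega^2)\,|\lambda^2+\omega^2|^2}\,d\omega&&(\re\lambda>0),\label{im1}\\
\im\Delta(i\omega,g)&=\frac{\omega\,\varphi(s+\omega^2)}{b^2+\omega^2}&&(\omega\in\R).\label{im2}
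\end{align}
In particular, if $\varphi>0$ on $[s,\infty)$, there is no root with $\re\lambda\ge0$.
\end{lemma}

\begin{proof}
By (\ref{D}), (\ref{cont}) and (\ref{refl}), $M$ is positive for $\lambda>0$, $\lambda=0$ and $\lambda<0$, respectively. This gives the first claim. For $\re\lambda>0$, partial fractions give
\[
\frac1{\lambda+b}=\frac1\pi\int_\R\frac{\omega^2\,d\omega}{(b^2+\omega^2)(\lambda^2+\omega^2)} .
\]
Since $s+a^2=b^2$, it follows that
\[
\Delta=1-\frac1\pi\int_\R\frac{\omega^2\varphi(s+\omega^2)}{(b^2+\omega^2)(\lambda^2+\omega^2)}\,d\omega ,
\]
whose imaginary part is (\ref{im1}). Eq.(\ref{im2}) holds because the integral in (\ref{cont}) is real on the imaginary axis.
\end{proof}

\begin{lemma}\label{axis}
Suppose $\tau a>1$.\\
(i) For small $\mu>0$, there is no root with $\re\lambda\ge0$.\\
(ii) The eigenvalues stay bounded as long as $\mu$ does.\\
(iii) The pairs $(\omega,g)\in(0,\infty)^2$ with $D(i\omega,g)=0$ are isolated.
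\end{lemma}

\begin{proof}
(i) The function $(J+a^2)\rho(J)$ is bounded on $[0,\infty)$, so $\varphi>0$ there for small $\mu$.

(ii) For bounded $\mu$, the function $\varphi(s+\omega^2)$ is uniformly bounded, and it exceeds a constant $c>0$ for $|\omega|\ge L$, with $L$ independent of $\mu$. Multiply the integral in (\ref{im1}) by $|\lambda|^4$ and let $|\lambda|\to\infty$. The part $|\omega|\le L$ stays bounded. The rest is at least $\frac c4\int_L^{|\lambda|}\omega^2(b^2+\omega^2)^{-1}d\omega$, which tends to infinity. So $\im\Delta\ne0$ for large nonreal $\lambda$, and there are no real eigenvalues.

(iii) Put $J=s+\omega^2$. By (\ref{im2}) and (\ref{mu}), the equation $\im\Delta(i\omega,g)=0$ reads
\begin{equation}
(J+a^2)\rho(J)=\frac\tau\pi N(s)\Bigl(1+\frac{a-1/\tau}{g}\Bigr).
\label{curve}
\end{equation}
As a function of $g$, the right hand side decreases from $\infty$ to $0$ with negative derivative. Hence (\ref{curve}) defines an analytic function $g=\gamma(J)>0$ of $J\ge0$. The remaining equation is
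\[
R(J):=\Delta\bigl(i\sqrt{J-s},\,g\bigr)\big|_{g=\gamma(J)}=0 ,
\]
where $R$ is real analytic on the open set $\{J>0\mid J>s(\gamma(J))\}$. At the left endpoint of each component of this set we have $J=s$, so $R$ tends there to $\Delta(0,g)>0$. Thus $R$ vanishes identically on no component, and its zeros are isolated.
\end{proof}

We call a root $i\omega$ \emph{transversal} if it is simple and $\re(d\lambda/d\mu)\ne0$. Since $d\lambda/dg=-\partial_gD/\partial_\lambda D$, this means that the map $(\omega,g)\mapsto D(i\omega,g)\in\R^2$ has nonzero Jacobian.

\begin{lemma}\label{sard}
Fix $a$ and the shape $\rho(m+\cdot)$. For almost every $(\tau,m)$, all roots $i\omega$ with $\omega>0$ and $\mu>0$ are transversal.
\end{lemma}

\begin{proof}
By (\ref{D2}), $\tau D(i\omega,g)$ is the smooth function
\[
E(\omega,g,\tau,m)=1+i\tau\omega+g(b+i\omega)F,
\]
where $F=M(i\omega)/N(s)$ depends only on $\omega$ and $s-m$. Since $ds/dg=2b$, at a zero of $E$ we have
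\[
\partial_\tau E=i\omega,\qquad(\partial_g+2b\,\partial_m)E=(b+i\omega)F+gF=-\frac{1+i\tau\omega}g-\frac{1+i\tau\omega}{b+i\omega}.
\]
The last number has negative real part, so $0$ is a regular value of $E$. The parametric form of Sard's theorem \cite[Ch.2, \S3]{GP} says that a regular value of a smooth map is also a regular value of its restriction to almost every fixed value of the parameters. We apply it with the parameters $(\tau,m)$.
\end{proof}

\section{Stability analysis 2 (motion of the generalized eigenvalues)}

\begin{theorem}\label{main}
Assume (A).
\\[0.1cm]
(i) As $\mu\to+0$, one root tends to $-1/\tau$. If $\omega_*$ is a pole of order $p$ of $\widetilde G|_{\mu=0}$ on the upper half plane, then $p$ roots tend to $i\omega_*$. The roots have no other limit point in $\C$.
\\[0.1cm]
(ii) Suppose $m>0$ and $\tau a>1$; that is, $\eta>g_L/(2c_1)$ and $1/\tau<-c_2g_L$. Suppose that $\delta:=\int|J-m|^{1/2}\rho\,dJ$ is smaller than a positive constant depending only on $\tau,a,m$. Then there is $\mu_*>0$ such that no eigenvalue exists for $\mu\le\mu_*$, and near $\mu_*$ there is a continuous pair of nonreal roots $\lambda(\mu),\overline{\lambda(\mu)}$ whose real part has the sign of $\mu-\mu_*$. For each $a$ and each shape of $G$, and for almost every such $(\tau,m)$, the root $\lambda(\mu_*)$ is simple and $\re\lambda'(\mu_*)>0$.
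\\[0.1cm]
(iii) Suppose that
\begin{equation}
G'(I)/G(I)=o(|I|^{-2/3})\quad\text{as $I\to\infty$ in some sector $|\arg I|<\theta_0$.}
\label{tail}
\end{equation}
Then, for all large $\mu$, there is no root with $\re\lambda\ge-1/\tau$.
\end{theorem}

The limits in (i) are the generalized eigenvalues at $\mu=0$ in the sense of \cite{KAC}. The number $\delta$ is small if the variance is small, and also for a narrow Lorentzian. Every rational $G$ satisfies (\ref{tail}), because $G'/G=O(1/|I|)$.

\begin{proof}
(i) Away from the poles of $M|_{g=0}$, $D$ tends to $\lambda+1/\tau$ locally uniformly, and Hurwitz's theorem applies. By (\ref{refl}), these poles are the points $\lambda_*=i\omega_*$. They are not real, since $\rho$ has no real pole. The function $(s-\lambda^2+\lambda_*^2)^pD$ is analytic near $(\lambda_*,0)$, and at $g=0$ it equals $(\lambda_*^2-\lambda^2)^p(\lambda+1/\tau)$. Thus exactly $p$ of its zeros tend to $\lambda_*$. For $\mu>0$ they are roots of $D$, because at a zero of the first factor $D$ has a pole of order exactly $p$.

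(ii) Fix $g=g_1>0$ with $s<m$, and put $\omega_1=\sqrt{m-s}$. The numbers $N$ and $M$ are the $\rho$-averages of $\omega=\sqrt{(J-s)_+}$ and of $\omega/(\lambda^2+\omega^2)$. The latter is Lipschitz in $\omega$, locally uniformly in $\re\lambda>0$, and $|\omega-\omega_1|\le|J-m|^{1/2}$. Hence, by (\ref{D2}),
\[
(\lambda^2+\omega_1^2)\,\tau D=(1+\tau\lambda)(\lambda^2+\omega_1^2)+g_1(\lambda+b)+O(\delta)
\]
locally uniformly on the right half plane. The cubic on the right is positive at $-1/\tau$, so it has a zero smaller than $-1/\tau$. Its three zeros add up to $-1/\tau$, so one of them has positive real part. By Rouch\'e's theorem, an eigenvalue exists at $g_1$ if $\delta$ is small.

Let $g_*$ be the infimum of the $g$ for which an eigenvalue exists, and put $\mu_*=\mu(g_*)$. By Lemma \ref{axis} (i), $g_*>0$. There is no eigenvalue at $g_*$, since it would persist for smaller $g$. By Lemma \ref{axis} (ii), eigenvalues along some sequence $g_n\downarrow g_*$ converge to a root on the imaginary axis. This root is not $0$ by Lemma \ref{sign}.

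By the Weierstrass preparation theorem, the nearby roots are those of a monic polynomial with continuous coefficients in $g$. Such roots can be labelled as continuous functions $\lambda_j(g)$ of a real parameter \cite[Ch.II, \S5.2]{Kato}. By Lemma \ref{axis} (iii), $\re\lambda_j(g)\ne0$ for $g\ne g_*$ near $g_*$. Hence all $\re\lambda_j$ are negative just below $g_*$, and at least one is positive just above $g_*$. The last assertion follows from Lemma \ref{sard}.

(iii) Condition (\ref{tail}) also holds for $\rho$, in a smaller sector. So, for each $K$, $\rho(J+x)/\rho(J)\to1$ as $J\to+\infty$, uniformly in $0\le x\le KJ^{2/3}$. Therefore
\[
N(J)\ge\int_0^{KJ^{2/3}}\!\!\sqrt x\,\rho(J+x)\,dx=\Bigl(\frac23+o(1)\Bigr)K^{3/2}J\rho(J).
\]
Since $K$ is arbitrary, $J\rho(J)=o(N(J))$. As $N$ decreases, (\ref{mu}) gives
\begin{equation}
\mu(J+a^2)\rho(J)\le\frac{2\pi g}\tau\,\frac{(J+a^2)\rho(J)}{N(J)}=o(g)\qquad(g\to\infty),
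\label{small}
\end{equation}
uniformly in $J\ge s$. Hence $\varphi>0$ on $[s,\infty)$, and Lemma \ref{sign} excludes all roots with $\re\lambda\ge0$ and all real roots $\lambda\ge-1/\tau$.

It remains to consider $\lambda=\alpha+i\omega$ with $-1/\tau\le\alpha<0$ and $\omega>0$. Put $J=s+\omega^2$. Integrate $\rho'/\rho$ from $J$ to $J-\alpha^2$, and then vertically to $s-\lambda^2$. The first part is real, and the second has length $2|\alpha|\omega=O(\sqrt J)$. So $\rho(s-\lambda^2)$ has modulus $(1+o(1))\rho(J)$ and argument $\theta=o(\omega)$, uniformly as $g\to\infty$. It follows that
\[
\im\bigl(\lambda\rho(s-\lambda^2)\bigr)=|\rho(s-\lambda^2)|\,(\omega\cos\theta+\alpha\sin\theta)\le2\omega\rho(J).
\]
Further, $\im M(-\lambda)>0$ by (\ref{D}), and $|\lambda+b|^2\le J+a^2$. Now (\ref{refl}) and (\ref{small}) give
\[
\im\Delta\ge\frac{\omega}{J+a^2}\Bigl(b-\frac1\tau-2\mu(J+a^2)\rho(J)\Bigr)>0 .\qedhere
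\]
\end{proof}

\begin{remark}
Under the hypotheses of both (ii) and (iii), the supremum of the $g$ for which an eigenvalue exists is finite. The argument for (ii), applied at this supremum, gives a second crossing, from right to left. This recovers the two crossings described in \cite{KAC}.
\end{remark}

\section{Gaussian distribution}
The next result shows that (\ref{tail}) cannot be dropped, and that $2/3$ is the critical exponent.

\begin{proposition}\label{gauss}
Assume (A), and suppose that $I^{2/3}G'(I)/G(I)\to-\infty$ as $I\to+\infty$. Then, as $\mu\to\infty$, $T$ has eigenvalues
\[
\lambda=(1+o(1))\,(g^2/\tau)^{1/3}e^{\pm i\pi/3}.
\]
\end{proposition}

A Gaussian of variance $\sigma^2$ satisfies (A), and $G'/G=-(I-\eta)/\sigma^2$. Thus \cite[Theorem 6.3 (iii)]{KAC} fails for every Gaussian and all values of the constants.

\begin{proof}
Put $K(s)=\inf_{J\ge s}\bigl(-J^{2/3}\rho'(J)/\rho(J)\bigr)$, which tends to infinity with $s$. Fix $\kappa>0$. For large $s$ and all $x\ge\kappa s^{2/3}$,
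\[
\log\frac{\rho(s+x/2)}{\rho(s+x)}\ge\frac{K(s)\,x}{2(s+x)^{2/3}}\ge\frac{\kappa K(s)}4 ,
\]
because $x(s+x)^{-2/3}$ increases with $x$. Hence
\[
\int_{\kappa s^{2/3}}^\infty\sqrt x\,\rho(s+x)\,dx\le e^{-\kappa K(s)/4}\int_0^\infty\sqrt x\,\rho(s+x/2)\,dx=o(N(s)).
\]
So $x/s^{2/3}$ tends to $0$ in probability under the measure $d\nu=\sqrt x\rho(s+x)dx/N(s)$. Put $\lambda=s^{1/3}\zeta$. Since $M/N=\int(\lambda^2+x)^{-1}d\nu$ and $s\sim g^2$, Eq.(\ref{D2}) gives
\[
s^{-1/3}\tau D\longrightarrow\tau\zeta+\zeta^{-2}
\]
locally uniformly in $\re\zeta>0$. The limit vanishes at $\zeta=\tau^{-1/3}e^{\pm i\pi/3}$, and Hurwitz's theorem completes the proof.
\end{proof}

\begin{remark}
The argument for (iii) in \cite{KAC} neglects $\int\lambda(\lambda-i\omega)^{-1}\widetilde G\,d\omega$ in comparison with $\int\widetilde G\,d\omega$. For a Gaussian and the eigenvalues above, $\widetilde G$ is concentrated on $|\omega|\ll|\lambda|$, and the two integrals agree to leading order.
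\end{remark}

\section{Rational distributions}
We now examine the words ``almost every'' in Theorem \ref{main} (ii). The example in (ii) below is suggested by the unusual transitions that Omel'chenko and Wolfrum \cite{OW} found for unimodal distributions in the Sakaguchi-Kuramoto model.

\begin{proposition}\label{cusp}
Suppose $m>0$ and $\tau a>1$, and put $k=(a+\tau m)/((\tau a-1)\sqrt m)$.\\
(i) For every sufficiently narrow Lorentzian, the crossing at $\mu_*$ is transversal.\\
(ii) If $k$ is large enough, there are rational $G$ satisfying (A), with arbitrarily small variance, for which $\lambda(\mu_*)$ is simple and $\re\lambda'(\mu_*)=0$.
\end{proposition}

\begin{proof}
We use $\gamma$ and $R$ from the proof of Lemma \ref{axis}. In the coordinates $(J,g)$, the function $\im\Delta(i\omega,g)$ vanishes exactly on the curve $g=\gamma(J)$, where its $g$-derivative is nonzero. So an imaginary root is transversal if and only if $R'(J)\ne0$.

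We claim that if $R$ changes sign at $J_0$, then $g_*\le\gamma(J_0)$. Indeed, $\Delta(i\omega,g)$ then winds once around $0$ along a small loop around $(J_0,\gamma(J_0))$. Near this point, $\Delta$ is a nonvanishing function times $\prod_j(i\omega-\lambda_j(g))$. If $\gamma(J_0)<g_*$, each factor has nonnegative real part and cannot wind. This proves the claim.

Let $\rho(J)=\varepsilon^{-1}r((J-m)/\varepsilon)$, where $r$ is a rational density satisfying (A) with center $0$. Put $J=m+\varepsilon t$ and
\begin{equation}
H(t)=\frac1{\pi r(t)}\,\mathrm{p.v.}\!\int_\R\frac{r(\xi)}{t-\xi}\,d\xi .
\label{H}
\end{equation}
The real part of $M(i\omega)$ is the principal value of the integral in (\ref{D}). Eliminating $\mu$ by $\varphi(J)=0$, we obtain
\[
(J+a^2)R(J)=J-s+\frac b\tau-\frac{b-1/\tau}{\pi r(t)}\,\mathrm{p.v.}\!\int_\R\frac{\sqrt{(m+\varepsilon\xi-s)_+}\;r(\xi)}{t-\xi}\,d\xi .
\]
Let $\varepsilon\to0$, with $t$ in a thin complex neighborhood of a compact real interval. The function $\rho$ tends to $0$ uniformly on the disc $|J|\le m/2$. Hence the branch point of the square root contributes nothing in the limit, and $N(s)\to\sqrt{m-s}$ uniformly for complex $s$ near $0$. Eq.(\ref{curve}) reads $g=\varepsilon\tau N(s)(b-1/\tau)/(\pi(J+a^2)r(t))$. By the contraction principle, $g$ is holomorphic in $t$ and $O(\varepsilon)$. Write the principal value as the mean of the integrals over two fixed paths, above and below the neighborhood. Dominated convergence then gives
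\begin{equation}
(J+a^2)R(J)\longrightarrow(a-1/\tau)\sqrt m\,\bigl(k-H(t)\bigr)
\label{lim}
\end{equation}
uniformly. The convergence is also uniform under small changes of the coefficients of $r$ that preserve the degrees.

Suppose that $R$ changes sign at $J_0=m+\varepsilon t_0$, with $t_0$ bounded as $\varepsilon\to0$. Let $J_*=m+\varepsilon t_*$ correspond to the crossing at $g_*$. The claim and (\ref{curve}) give $(J_*+a^2)r(t_*)\ge(J_0+a^2)r(t_0)$. Since $|t|\,r(t)\to0$ at infinity, $t_*$ is bounded too. So it suffices to study the zeros of $R$ on a fixed large interval of $t$.

(i) For the Lorentzian, $H(t)=t$. By (\ref{lim}), $R$ has exactly one zero on the interval, and it is simple.

(ii) Put $H_0(t)=\frac k8(3t^5-10t^3+15t)$. Since $H_0(1)=k$ and $H_0'=\frac{15k}8(t^2-1)^2$, the only real zero of $k-H_0$ is a triple zero at $t=1$. We first construct $r$ for any real odd quintic $H$ near $H_0$.

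Write $H+i=cPQ$ with $c>0$, where $P$ and $Q$ are monic and have their zeros on the lower and upper half planes, respectively. Along the real line, $\arg(H+i)$ goes from $\pi$ to $0$, so $\deg P=3$ and $\deg Q=2$. Put $P^*(t)=\overline{P(\overline t)}$ and $r=1/(\pi cPP^*)$. The function $Q/P^*$ is holomorphic on the closed lower half plane, behaves like $1/t$ at infinity, and equals $\pi r\,(H+i)$ on $\R$. Hence it equals $\int r(\xi)(t-\xi)^{-1}d\xi$ for $\im t<0$. Thus $r$ has mass one and satisfies (\ref{H}).

The density $r$ is $O(t^{-6})$, so its variance is finite. It is even, because the zeros of $H+i$ are symmetric under $t\mapsto-\overline t$. For $H=H_0$ and $k\to\infty$, these zeros tend to $0$ and to the four nonreal zeros of $H_0$. So $PP^*$ tends to $y^3-\frac{10}3y^2+5y$, where $y=t^2$. The derivative of this cubic has negative discriminant. Hence $r$ satisfies (A) when $k$ is large and $H$ is near $H_0$.

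An odd polynomial of degree at most five with a triple zero at $1$ is zero. So the affine map $H\mapsto(H(1)-k,H'(1),H''(1))$ is invertible, and it vanishes at $H_0$. The value and the first two $t$-derivatives of $(J+a^2)R$ at $t=1$ are continuous in $H$. By (\ref{lim}), they converge uniformly near $H_0$ to a nonzero multiple of this map. By Brouwer's fixed point theorem, for small $\varepsilon$ all three vanish at some $H_\varepsilon$, with $H_\varepsilon\to H_0$.

For this choice, Hurwitz's theorem shows that $t=1$ is a zero of $R$ of order exactly three, and the only zero on the interval. So $R$ changes sign there, $t_*=1$, and the crossing is not transversal. The root is simple by (\ref{im2}), since $r'(1)\ne0$ implies $\varphi'(J_*)\ne0$ for small $\varepsilon$. The variance is $O(\varepsilon^2)$.
\end{proof}

\section{Discussion}
Three changes shorten the analysis of \cite{KAC}. The variable $w$ gives the steady state and the eigen-equation without residue calculations. Taking $g$ as the parameter makes the monotonicity of the steady state immediate. Above all, Lemma \ref{sign} replaces the asymptotic study of a singular integral by a pointwise inequality for $\rho$, which is valid for all $\lambda$ at once. This uniformity matters, because the eigenvalues of Proposition \ref{gauss} escape to infinity and are invisible at fixed $\lambda$.

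For the model, the results separate the two transitions. Under the parameter conditions of Theorem \ref{main} (ii), the de-synchronized state loses stability for every narrow distribution satisfying (A). Its recovery in a densely connected network depends on the few neurons with very large currents. It occurs for rational distributions and not for Gaussian ones.

Our results concern the linearized equation, and we do not prove the existence or stability of the bifurcating oscillation. Tails that satisfy neither (\ref{tail}) nor the hypothesis of Proposition \ref{gauss} are not covered. For the exceptional parameters of Theorem \ref{main} (ii), we have not decided whether some later crossing from left to right must be transversal.

\end{document}
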